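\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\bm 1}
\newcommand{\D}{\mathcal D}
\newcommand{\kdiag}{\kappa_{\mathrm{diag}}}
\newcommand{\kint}{\kappa_{\Z}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\rank}{rank}

\title{Universality of Diagonalizing Arc-Weight Palettes in Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
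\maketitle

\begin{abstract}
Master stability analysis of a directed network takes its simplest form when the weighted Laplacian is diagonalizable. Arokiadoss and Arunkumar asked how many distinct positive coupling strengths are needed to reach this form. We ask which strengths they can be. Call a $K$-tuple of positive numbers a diagonalizing palette of a digraph if some weighting with these values has a diagonalizable Laplacian. We determine exactly which sets occur as the set of all such palettes. They are the sets that are described by finitely many homogeneous integer polynomial equations and inequations and are preserved when further values are made available. Each of them occurs for a strongly connected digraph. Consequently, two strengths in the ratio $\sqrt2$ may suffice while the number of integer strengths required is arbitrarily large. For acyclic networks, deciding whether $k$ strengths suffice is complete for the existential theory of the reals when $k$ is part of the input, and is NP-hard for $k=2$. With integer strengths and $k$ part of the input, it is equivalent to Hilbert's tenth problem over the rationals, which recent preprints show to be undecidable.
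\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}[nosep]
\item The possible sets of diagonalizing palettes are characterized exactly.
\item All of them occur for strongly connected digraphs.
\item Two real gains may suffice where arbitrarily many integer gains are needed.
\item Minimizing the number of gains is $\exists\R$-complete, even for acyclic digraphs.
\end{itemize}

\section{Introduction}

The master stability function of Pecora and Carroll reduces the linear stability of synchronization to one equation for each Laplacian eigenvalue \cite{PC}. Nishikawa and Motter showed that the method survives the presence of Jordan blocks, although the modes are then coupled \cite{NM}. Jordan blocks can be removed by reweighting the existing arcs. Indeed, Poignard, Pereira, and Pade proved that simple spectrum is generic among the weightings of a digraph with a rooted spanning tree \cite{PPP}.

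Arokiadoss and Arunkumar introduced the least number $\kdiag(G)$ of distinct positive weights that make the indegree Laplacian of $G$ diagonalizable \cite{AA}. They bounded it by the height for directed acyclic graphs (DAGs), proved equality for outward trees, and left the complexity of computing it open. The actual values matter little in their results. Any $h$ distinct numbers serve an outward tree of height $h$, and their DAG construction can be run with integers. This suggests a question about the values themselves:
\begin{quote}
Which \emph{sets of weight values} can diagonalize a given network? In particular, can an optimal set always be chosen to consist of integers?
\end{quote}

We write $\D_K(G)$ for the set of $K$-tuples of values from which $G$ can be given a diagonalizable Laplacian. Two restrictions on this set are elementary. It is described by homogeneous integer polynomial equations and inequations, and a tuple remains usable when more values are supplied. Our main result, Theorem~\ref{thm:main}, states that there is no other restriction, even for strongly connected digraphs. Writing $\kint$ for the version of $\kdiag$ with integer weights, we obtain for every $K\ge2$ a strongly connected digraph with
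\[
\kdiag(G)=2,\qquad \kint(G)>K.
\]
The two parameters already differ on a seven-vertex DAG, whose two optimal weights must be in the golden ratio. Theorems~\ref{thm:ER} and~\ref{thm:NP} settle the complexity question of \cite{AA}, and Theorem~\ref{thm:ER} also relates $\kint$ to Hilbert's tenth problem over $\Q$.

Encoding polynomials by linear dependence is an old idea. We use von Staudt's arithmetic, partly in von Neumann's formulation with frames \cite{vN}. This arithmetic underlies Mn\"ev's universality theorem and its complexity consequences \cite{Mnev,Shor}. Closest to our setting are its applications to matrix patterns whose minimum rank is not attained over $\Q$ \cite{KR,Shitov}, to the hardness of minimum rank \cite{BK}, and to linear network codes \cite{DFZ}. In those problems the unknown entries vary freely. Here free weights create no obstruction, by the genericity theorem just quoted. The equations have to be forced by a shortage of values, with no control over which arc receives which value, and they have to constrain the values themselves. The construction that does this also borrows the virtual ground of an operational amplifier and an iterated joining of copies in the style of Zykov's graphs of large chromatic number \cite{Zykov}.

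\section{Weighted Laplacians and their modes}
\label{sec:setup}

Digraphs are finite and have no loops or parallel arcs; opposite arcs are allowed. Given positive weights $w_{uv}$, put $d_v=\sum_{u\to v}w_{uv}$. The indegree Laplacian is defined by $(L\xi)_v=d_v\xi_v-\sum_{u\to v}w_{uv}\xi_u$. A weighting is \emph{diagonalizing} if $L$ is diagonalizable over $\C$.

A \emph{$c$-mode} is a solution, possibly zero, of $L\xi=c\xi$, that is, of
\begin{equation}
(d_v-c)\xi_v=\sum_{u\to v}w_{uv}\xi_u\qquad\text{for all }v.
\label{eq:mode}
\end{equation}
If $u\to v$ is the only arc entering $v$, we call $v$ a \emph{follower} of $u$ of weight $d_v$. Its equation is
\begin{equation}
(d_v-c)\xi_v=d_v\xi_u.
\label{eq:follower}
\end{equation}
Thus a follower of weight $c$ forces every $c$-mode to vanish at $u$.

A vertex set $W$ is \emph{closed} if no arc enters it from outside. A \emph{$c$-mode on $W$} is a vector in $\C^W$ satisfying \eqref{eq:mode} for all $v\in W$.

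\begin{lemma}[Extension]\label{lem:ext}
If $L$ is diagonalizable, every $c$-mode on a closed set extends to a $c$-mode of $L$.
\end{lemma}

\begin{proof}
Restriction to a closed set $W$ intertwines $L$ with its principal submatrix on $W$. Extend the given vector arbitrarily and split the extension into modes of $L$ for distinct eigenvalues. Their restrictions are modes on $W$ for distinct eigenvalues. Hence the $c$-component restricts to the given vector.
\end{proof}

In a DAG, a vertex $u$ and the vertices not reachable from it form a closed set, on which the indicator of $u$ is a $d_u$-mode. If $L$ is diagonalizable, we call any extension of it a \emph{mode started at $u$}.

\begin{lemma}[Unique paths]\label{lem:unique}
Let a DAG carry a diagonalizing weighting, and suppose that exactly one directed path leads from $u$ to $v\ne u$. Then a mode started at $u$ is nonzero at $v$, and $d_u\ne d_v$.
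\end{lemma}

\begin{proof}
Each vertex of the path after $u$ has only one in-neighbour reachable from $u$. By induction along the path, the right side of \eqref{eq:mode} is nonzero at each of these vertices. Both factors on the left are then nonzero.
\end{proof}

Two known facts will be used repeatedly.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item In a weighted DAG, an eigenvalue $c$ is semisimple if no directed path joins two distinct vertices with $d_v=c$ \cite{AA}.
\item A nonzero polynomial of degree at most $J$ in each variable cannot vanish on a product of sets of size $J+1$ \cite[Lemma~2.1]{Alon}.
\end{enumerate}
We apply (F2) to the total weight of $J$ arcs, which takes $J+1$ values when each arc may have either of two distinct weights.

\section{Diagonalizing palettes}

\begin{definition}
For $K\ge1$, let $\D_K(G)$ be the set of $t\in\R_{>0}^K$ such that $G$ has a diagonalizing weighting with all weights in $\{t_1,\dots,t_K\}$.
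\end{definition}

If $G$ has an arc, $\kdiag(G)$ is the least $K$ with $\D_K(G)\ne\varnothing$. We define $\kint(G)$ as the least $K$ for which $\D_K(G)$ contains an integer point. By scaling, a rational point is enough.

\begin{definition}
A set $Z\subseteq\R_{>0}^K$ is \emph{admissible} if
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item it is a finite Boolean combination, within $\R_{>0}^K$, of zero sets of homogeneous polynomials with integer coefficients;
\item whenever $t\in Z$ and every coordinate of $t$ occurs among those of $t'\in\R_{>0}^K$, also $t'\in Z$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:nec}
Every set $\D_K(G)$ is admissible, and a description as in \textup{(A1)} can be computed from $G$ and $K$.
\end{proposition}

\begin{proof}
Property (A2) is immediate. For (A1), consider the map $T(X)=LX-XL$. If $L$ is diagonalizable, so is $T$, and $\rank T=\rank T^2$. Otherwise the nilpotent part of $L$ is a nonzero element of $\ker T$. It also lies in the image of $T$, as is seen by applying $T$ to $\operatorname{diag}(1,2,\dots)$ in a Jordan basis. Then $\rank T>\rank T^2$.

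For each assignment of the arcs to $t_1,\dots,t_K$, the minors of $T$ and $T^2$ are homogeneous integer polynomials in $t$. Equality of the two ranks is a Boolean condition on their vanishing. Take the union over all assignments.
\end{proof}

\section{Linear schemes for polynomial conditions}
\label{sec:schemes}

The converse starts with a problem about linear equations whose coefficients are drawn from a small set.

\begin{definition}
A \emph{scheme} consists of finitely many \emph{inputs}, a list of \emph{symbols} $y_1,\dots,y_\nu$, and a list of at least $\nu$ \emph{equations}, each of which is a nonempty set of inputs and symbols. A \emph{filling} attaches a positive coefficient to each member of each equation, producing a homogeneous linear system.

The filling is \emph{solvable} if the system has a solution for all real values of the inputs. Equivalently, the symbols can be replaced by real linear forms in the inputs so that all equations hold identically. The filling is \emph{regular} if the $\nu\times\nu$ matrix of coefficients of the symbols in the first $\nu$ equations has all leading principal minors nonzero.
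\end{definition}

Fix $K\ge1$ and homogeneous polynomials $f,g\in\Z[t_1,\dots,t_m]$. A \emph{witness} is a vector $t\in\R_{>0}^m$ with $f(t)=0$ and $g(t)\ne0$.

\begin{proposition}\label{prop:scheme}
There is a scheme with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For each witness $t$, some regular solvable filling has all its coefficients in $\{t_1,\dots,t_m\}$.
\item If a solvable filling has all its coefficients in a set $A\subset\R_{>0}$ with $|A|\le K$, then $A^m$ contains a witness.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $N=Km+3$, $s_j=t_j/t_1$, and $R=\Z[s_2,\dots,s_m]$. Begin with letters $x,e_1,\dots,e_N$. The letter $e_2$ is a symbol, and the other $N$ letters are the inputs. Every coefficient position will be labelled by some $t_j$. Substituting a positive vector $t$ for the labels gives the \emph{standard filling at $t$}.

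There are two kinds of equation. A \emph{definition} introduces a new symbol $y$ by
\[
t_1y+\sum_l t_{j_l}z_l=0,
\]
where the $z_l$ are distinct members of the list formed by $e_1,\dots,e_N$ and the previously defined symbols. Solving the definitions in order gives each member of this list a \emph{nominal value} in $Re_1\oplus\dots\oplus Re_N$. A \emph{check} on $y,z$ is the equation $t_1y+t_1z=0$, and introduces no symbol.

\emph{Linear combinations.} Definitions produce $-y$, $-s_jy$, and $-(y+z)$, and two negations produce a copy. Hence, for any $z_l$ and any $\phi_l\in R$, a chain of definitions produces a symbol of nominal value $\sum\phi_lz_l$. In any solution of any filling, this symbol lies in the span of the $z_l$.

\emph{Intersections.} Suppose that nominal values satisfy
\begin{equation}
y+\sum_l\phi_lz_l=\sum_l\psi_lz'_l,
\label{eq:meet}
\end{equation}
and that $\Span(z_l)\cap\Span(z'_l)=0$ for all real values of $s_2,\dots,s_m$. Produce $z=\sum\phi_lz_l$, and then $y^*=y+z$ by one definition and a negation. Produce $z'=-\sum\psi_lz'_l$ and add a check on $y^*,z'$. We call $y^*$ an \emph{intersection}. In a standard filling, the check follows from the definitions. In any solution of any filling,
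\begin{equation}
y^*\in\bigl(\gamma y+\Span(z_l)\bigr)\cap\Span(z'_l)\quad\text{for some }\gamma\ne0.
\label{eq:meet2}
\end{equation}

\emph{Reading the values.} By one definition and a negation each, produce
\[
u=\sum_{i=1}^Ne_i,\qquad v_I=\sum_{j=1}^ms_je_{i_j}
\quad\text{for every }I=\{i_1<\dots<i_m\}\subseteq\{4,\dots,N\}.
\]
The rest of the construction is carried out separately for each $I$.

\emph{Arithmetic.} For $\phi\in R$ and $i\ne j$, write $[\phi]_{ij}=e_i-\phi e_j$. Removing all but two coordinates of $u$ or $v_I$ is an instance of \eqref{eq:meet}, with complementary sets of the $e_l$ as the two families. This gives $[-1]_{ij}$ for all $i\ne j$, and $[-s_j]_{i_1i_j}$ for $j\ge2$. For distinct $i,j,l$, the identity
\[
[\phi]_{ij}+\phi[\psi]_{jl}=e_i-\phi\psi e_l
\]
is another instance, with families $\{[\psi]_{jl}\}$ and $\{e_i,e_l\}$. It produces $[\phi\psi]_{il}$. In particular we obtain every $[1]_{il}$. Multiplying by these moves a bracket to any other ordered pair of indices. Addition takes two intersections:
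\[
y:=[\phi]_{12}-\psi e_3=[\psi]_{13}-\phi e_2,\qquad
y+\psi[1]_{32}=e_1-(\phi+\psi)e_2.
\]
The families are $\{e_3\}$ and $\{[\psi]_{13},e_2\}$ in the first, and $\{[1]_{32}\}$ and $\{e_1,e_2\}$ in the second. Therefore $[\phi]_{12}$ can be built for any $\phi\in R$, using only intersections and starting from $u$, $v_I$, and the $e_i$.

\emph{Final checks.} Build $[\bar f]_{12}$ and $[\bar g]_{12}$, where $\bar f=f(1,s_2,\dots,s_m)$ and $\bar g=g(1,s_2,\dots,s_m)$. Produce the linear combination $z_I=e_1-[\bar g]_{12}$, of nominal value $\bar ge_2$. Add checks on
\begin{enumerate}[label=(\alph*),nosep]
\item $[\bar f]_{12}$ and a negation of $e_1$;
\item $z_I$ and a symbol of nominal value $-\bar ge_2$ produced from $e_2$ alone;
\item $z_I$ and the input $x$.
\end{enumerate}
List the symbols in order of definition, with $e_2$ last. List the definitions in the same order, then one check of type (c), then all other checks. This completes the scheme.

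\emph{Proof of} (i). Use the standard filling at the witness. Put $e_2=-x/\bar g$ and give each defined symbol its nominal value. Since $\bar f=0$, every equation holds. The leading submatrices of order less than $\nu$ are triangular with diagonal entries $t_1$. When the inputs vanish, the first $\nu$ equations give $\bar ge_2=0$, so all symbols vanish. The minor of order $\nu$ is therefore nonzero as well.

\emph{Proof of} (ii). Replace the symbols by linear forms that solve the filling. All defined symbols lie in $\Span(e_1,\dots,e_N)$, and by (c) so does $x$. Hence $e_1,\dots,e_N$ span the $N$-dimensional space of forms in the inputs, and they are a basis.

Let $\alpha_i\in A$ be the actual coefficient of $e_i$ in the definition used for $u$. Among the $Km$ indices $4,\dots,N$ there is an $m$-set $I$ on which $\alpha_i$ is constant. Let $t_j\in A$ be the actual coefficient of $e_{i_j}$ in the definition used for $v_I$. Evaluate nominal values at this $t$, substituting the form $\alpha_ie_i$ for $e_i$. Call a letter or symbol \emph{faithful} if its form is a nonzero multiple of its evaluated nominal value.

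The $e_i$ and $u$ are faithful, and so is $v_I$ by the choice of $I$. An intersection $y^*$ of faithful data is faithful. Indeed, by \eqref{eq:meet} and \eqref{eq:meet2}, it differs from a nonzero multiple of its nominal value by an element of $\Span(z_l)\cap\Span(z'_l)=0$. Thus the brackets $[\bar f]_{12}$ and $[\bar g]_{12}$ built for $I$ are faithful.

Check (a) puts $[\bar f]_{12}$ in $\Span(e_1)$, so $f(t)=0$. If $g(t)=0$, then $z_I\in\Span(e_1)$ by its construction and $z_I\in\Span(e_2)$ by (b). Hence $z_I=0$, and (c) gives $x=0$, which is impossible for an input. So $t$ is a witness.
\end{proof}

\section{A scheme-based network construction}
\label{sec:network}

Fix the scheme of Proposition~\ref{prop:scheme}, with its $N$ inputs and $\nu$ symbols. We build a digraph $G^*$ that can be diagonalized with at most $K$ values only by solving the scheme.

The \emph{base} $S$ consists of a source $o$ and $J$ followers of $o$, called the \emph{reservoir}. The number $J$ is chosen below. Declaring a vertex \emph{adjustable} means giving it an arc from every reservoir vertex.

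A \emph{module} is built on $N$ existing vertices, which represent the inputs. It has a new vertex $q_j$ for each symbol $y_j$ and a new adjustable \emph{equation vertex} $p_i$ for each equation. The vertex $p_i$ receives an arc from the representative of each member of equation $i$. For $j\le\nu$, the vertex $q_j$ is a follower of $p_j$.

A \emph{probe} at a vertex $r$ consists of $KN$ new followers of $r$, called \emph{input vertices}, and one module on each $N$-subset of them, taken in any order.

Define pieces $H_0,H_1,\dots$, all attached to the same base, as follows.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item The piece $H_0$ is a single adjustable vertex, which is its only \emph{terminal}.
\item Obtain $H_j^+$ by attaching a probe at every terminal of $H_j$. Its \emph{ports} are those terminals and the equation vertices of the new probes.
\item Obtain $H_{j+1}$ from two disjoint copies of $H_j^+$. For each pair of ports, one in each copy, add an adjustable vertex with an arc from both. These new vertices are the terminals of $H_{j+1}$.
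\end{enumerate}
Let $G^*$ consist of $S$ and $H_{K+1}$. The number $n$ of vertices outside $S$ does not depend on $J$, and we set $J=2n+1$. Every vertex is reachable from $o$. Each copy of $H_j$ or $H_j^+$ in $G^*$ forms a closed set together with $S$.

\begin{proposition}[A witness is necessary]\label{prop:sound}
If $G^*$ has a diagonalizing weighting with values in $A\subset\R_{>0}$, where $|A|\le K$, then $A^m$ contains a witness.
\end{proposition}

\begin{proof}
Suppose that it does not. For a vertex $v$, put
\[
\Pi(v)=\{c\in A:\text{ some $c$-mode vanishes on $S$ but not at $v$}\}.
\]

\emph{Claim 1. A probe at $r$ has an equation vertex $p$ with $\Pi(p)\not\subseteq\Pi(r)$.}
Some $N$ of its input vertices have the same weight $a$. By \eqref{eq:follower}, $a\notin\Pi(r)$. Consider the module on these vertices, and fill the scheme with the weights of the arcs entering its equation vertices from inputs and symbols.

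The base, the copy of $H_j$ having $r$ as a terminal, and these $N$ input vertices form a closed set. The indicator of each of the $N$ vertices is an $a$-mode on this set, so it extends to an $a$-mode of $L$. If $a\notin\Pi(p)$ for all equation vertices $p$ of the module, the extensions vanish at all these $p$. Equation~\eqref{eq:mode} at $p$ is then the corresponding equation of the filled scheme. Taking real parts, we have solved the scheme for every unit vector of inputs. This contradicts Proposition~\ref{prop:scheme}(ii).

\emph{Claim 2. If $v$ is the terminal joining ports $r,r'$, then $\Pi(v)\supseteq\Pi(r)\cup\Pi(r')$.}
Let $H,H'$ be the copies of $H_j^+$ containing $r,r'$. Take a $c$-mode that vanishes on $S$ but not at $r$. Keep its values on $H$ and put zero on $S\cup H'$. The result is a $c$-mode on the closed set $S\cup H\cup H'$. Any extension $\xi$ satisfies $(d_v-c)\xi_v=w_{rv}\xi_r\ne0$, so $c\in\Pi(v)$. The argument for $r'$ is the same.

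We now show by induction that every copy of $H_j$ has a terminal with $|\Pi|\ge j$. This is trivial for $j=0$. Inside a copy of $H_{j+1}$, take such terminals $r,r'$ in its two copies of $H_j$. If $\Pi(r)\ne\Pi(r')$, their union has at least $j+1$ elements, and we use the terminal joining $r$ and $r'$. If $\Pi(r)=\Pi(r')$, we use the terminal joining $r$ and the vertex given by Claim~1 for the probe at $r'$. In both cases Claim~2 completes the step. For $j=K+1$, this contradicts $|A|\le K$.
\end{proof}

In the other direction, $q_j$ will force the relevant modes to vanish at $p_j$, as an operational amplifier holds its input at ground. The weighted indegree of $p_j$ then has no effect on those modes and can be used to separate the remaining eigenvalues.

\begin{lemma}\label{lem:block}
Let $B$ be a real $\nu\times\nu$ matrix whose leading principal minors are nonzero. Let $a>0$, and let $\Sigma\subset\C$ be finite. For some real diagonal matrix $\Delta$, the eigenvalues of
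\begin{equation}
\begin{pmatrix}\Delta&-B\\-aI&aI\end{pmatrix}
\label{eq:block}
\end{equation}
are simple and lie outside $\Sigma$.
\end{lemma}

\begin{proof}
The characteristic polynomial is $\det\bigl((\lambda-a)(\lambda I-\Delta)-aB\bigr)$. Let $\chi_j$ be the leading $j\times j$ minor of this last matrix, with $\chi_0=1$. The hypothesis gives $\chi_j(a)\ne0$ for every $\Delta$. Moreover,
\[
\chi_j=\psi_j-\Delta_{jj}(\lambda-a)\chi_{j-1},
\]
where $\psi_j$ is monic of degree $2j$ and does not involve $\Delta_{jj}$.

Suppose that the roots of $\chi_{j-1}$ are simple and outside $\Sigma$. As $\Delta_{jj}\to\infty$, one root of $\chi_j$ tends to infinity. The others tend to the $2j-1$ distinct roots of $(\lambda-a)\chi_{j-1}$, and none equals $a$. Thus for large $\Delta_{jj}$ the roots of $\chi_j$ are simple and outside $\Sigma$. Induction proves the lemma.
\end{proof}

\begin{proposition}[A witness is sufficient]\label{prop:complete}
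If $t$ is a witness whose coordinates are not all equal, then $G^*$ has a diagonalizing weighting with values in $\{t_1,\dots,t_m\}$.
\end{proposition}

\begin{proof}
Choose two distinct coordinates $a,b$ of $t$. Give the reservoir vertices weight $b$. Give weight $a$ to the input vertices, to the vertices $q_j$, and to the arcs from ports to terminals. In each module, use the regular solvable filling of Proposition~\ref{prop:scheme}(i). The arcs leaving the reservoir will have weight $a$ or $b$. This leaves $J+1$ possible values of $d_v$ at each adjustable vertex, independently of the others.

In the order of construction, $L$ is block triangular. Its diagonal blocks are
\begin{enumerate}[label=(\arabic*),nosep]
\item $0$ at the source, $b$ at each reservoir vertex, and $a$ at each input vertex;
\item $d_v$ at each terminal and at each equation vertex $p_i$ with $i>\nu$;
\item a block \eqref{eq:block} on $p_1,\dots,p_\nu,q_1,\dots,q_\nu$ in each module, where $\Delta_{jj}=d_{p_j}$ and $B$ is the matrix in the definition of regularity.
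\end{enumerate}
Let $\chi$ be the product of the characteristic polynomials of the blocks in (2) and (3). It is monic of degree at most $n$, and its coefficients have degree at most one in each adjustable $d_v$. Hence
\[
\disc(\chi)\,\chi(0)\,\chi(a)\,\chi(b)
\]
has degree at most $2n+1=J$ in each of these variables. Treating the blocks one after another and using Lemma~\ref{lem:block} shows that this polynomial is not zero. By (F2), the arcs leaving the reservoir can be weighted so that it does not vanish. Then only $a$ and $b$ can be repeated eigenvalues.

For $b$, prescribe zero at $o$ and arbitrary values on the reservoir. No later block has eigenvalue $b$, so forward substitution extends these values to a $b$-mode. Thus $b$ is semisimple.

The algebraic multiplicity of $a$ is the number of input vertices. Prescribe arbitrary real values at those vertices, and zero on $S$ and at all adjustable vertices. At the vertices $q_j$ of each module, use a solution of the filled scheme. Equation~\eqref{eq:mode} with $c=a$ holds at the input vertices and at the $q_j$, because each is a follower of weight $a$ of a vertex with value zero. It holds at the equation vertices by the choice of the solution. It holds at the terminals and on $S$, where all terms vanish. Hence $a$ is semisimple too.
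\end{proof}

\section{Exact description of the sets of palettes}

The digraph $G^*$ has a source. The next lemma removes it without changing the nonconstant palettes.

\begin{lemma}[Closing the network]\label{lem:strong}
Let $G=(V,E)$ have a source $o$ from which the other $h\ge1$ vertices are reachable. For every $K$ there is a strongly connected digraph $G'$ such that $\D_K(G')\subseteq\D_K(G)$ and every nonconstant vector of $\D_K(G)$ belongs to $\D_K(G')$.
\end{lemma}

\begin{proof}
Take $\ell>\max\{3h,K^{|E|+h}\}$ copies of $G$ and identify their sources. Add a \emph{return arc} to $o$ from every other vertex. The resulting digraph $G'$ is strongly connected; denote its Laplacian by $L'$. For a weighting of $G$, let $M$ be the principal submatrix of $L$ obtained by deleting $o$. The space $\C^V$ is the direct sum of the invariant subspaces $\C\one$ and $\{\xi_o=0\}$. Hence $L$ is diagonalizable exactly when $M$ is.

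Suppose that $L'$ is diagonalizable with at most $K$ values. Two copies have identical weights, including those of their return arcs. The vectors that are opposite on these two copies and zero elsewhere form an invariant subspace, on which $L'$ acts as $M$. So $M$ is diagonalizable, which proves the inclusion.

Conversely, use the same diagonalizing weighting in every copy, and let $a\ne b$ be available values. Let $c$ be the vector of return weights. In the coordinates $\xi_v-\xi_o$, the map induced by $L'$ modulo $\C\one$ is
\[
F=M^{\oplus\ell}+\one c^{\mathsf T}.
\]
Zero is a simple eigenvalue of $L'$ by strong connectivity, so it suffices to make $F$ diagonalizable.

Write $\one=\zeta_1+\dots+\zeta_r$ in $\C^h$, where the $\zeta_i$ are eigenvectors of $M$ for distinct eigenvalues $\lambda_i$. Repeat each $\zeta_i$ on all copies, and let $U$ be the span of the resulting vectors. This space is invariant under $F$. On the quotient by $U$, the map $F$ agrees with $M^{\oplus\ell}$ and is diagonalizable. On $U$, its characteristic polynomial is
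\[
\theta(\lambda)=\prod_i(\lambda-\lambda_i)-\sum_i(\bar c^{\mathsf T}\zeta_i)\prod_{j\ne i}(\lambda-\lambda_j),
\]
where $\bar c_v$ is the total weight of the $\ell$ return arcs from the copies of $v$.

The $\zeta_i$ are independent, so $\theta$ runs through all monic polynomials of degree $r$ as $\bar c$ runs through $\C^h$. Hence $\disc(\theta)\prod_\mu\theta(\mu)$, with $\mu$ ranging over the eigenvalues of $M$, is a nonzero polynomial in $\bar c$ of degree less than $3h$. By (F2), it is nonzero for some choice of return weights in $\{a,b\}$. The restriction of $F$ to $U$ and the quotient map are then diagonalizable and have disjoint spectra. Thus $F$ is diagonalizable.
\end{proof}

\begin{theorem}[Universality of palettes]\label{thm:main}
For every $K\ge1$ and $Z\subseteq\R_{>0}^K$,
\begin{equation}
\boxed{Z=\D_K(G)\text{ for some digraph }G\iff Z\text{ is admissible}.}
\end{equation}
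If $Z$ is admissible, $G$ can be chosen strongly connected and can be computed from a description of $Z$ as in \textup{(A1)}.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:nec}. Let $Z$ be admissible. If it contains $(1,\dots,1)$, then (A1) and (A2) give $Z=\R_{>0}^K$, which is realized by a directed $2$-cycle. Otherwise $Z$ contains no constant vector.

Put the description of $Z$ in disjunctive normal form. Combine equations by sums of squares and inequations by products, equalizing degrees with powers of $t_1$. This gives
\[
Z=\bigcup_{i=1}^{r}\{t\in\R_{>0}^K:f_i(t)=0,\ g_i(t)\ne0\},
\]
where all $f_i,g_i$ are homogeneous integer polynomials of the same degree, possibly zero. Introduce variables $\sigma_i,\tau_i$, put $m=K+2r$, and set
\[
f=\sum_i(\sigma_i-\tau_i)^2f_i^2,\qquad g=\sum_i(\sigma_i-\tau_i)^2g_i^2.
\]
In a witness, some $i$ satisfies $\sigma_i\ne\tau_i$ and $g_i\ne0$, and then $f_i=0$. So the first $K$ coordinates of a witness lie in $Z$. Conversely, every $t\in Z$ is nonconstant and extends to a witness without new values. To see this, choose $\sigma_i\ne\tau_i$ for one index $i$ whose set contains $t$, and $\sigma_j=\tau_j$ for all other indices.

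Build $G^*$ for $f,g,K$. Proposition~\ref{prop:complete} gives $Z\subseteq\D_K(G^*)$. If $t\in\D_K(G^*)$, Proposition~\ref{prop:sound} gives a point of $Z$ whose coordinates all occur in $t$, so $t\in Z$ by (A2). Hence $\D_K(G^*)=Z$. Lemma~\ref{lem:strong} yields a strongly connected digraph with the same set. Every step of the construction is effective.
\end{proof}

\begin{remark}[Cycles are necessary]\label{rem:cycles}
Let $G$ be a DAG for which $\D_2(G)$ contains infinitely many ratios $t_1/t_2$. One assignment of the arcs to $t_1,t_2$ works for infinitely many ratios. The product of $L(t)-\ell(t)I$ over the distinct linear forms $\ell$ on the diagonal vanishes at all these ratios, and hence identically. At an irrational ratio the forms take distinct values, so $L(t)$ is diagonalizable. Thus no DAG realizes the admissible set defined by $t_1/t_2\notin\{1,\sqrt2,1/\sqrt2\}$.
\end{remark}

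\section{Benchmark examples}

\subsection{An unbounded gap between real and integer weights}

For $K\ge2$, consider the set of $t\in\R_{>0}^K$ with $t_i^2=2t_j^2$ for some $i,j$. It is admissible, contains $(1,\sqrt2,\dots,\sqrt2)$, and has no rational or constant point. Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:gap}
For every $K\ge2$ there is a strongly connected digraph with
\begin{equation}
\boxed{\kdiag(G)=2,\qquad\kint(G)>K.}
\end{equation}
Each of its diagonalizing weightings with at most $K$ values contains two weights in the ratio $\sqrt2$.
\end{corollary}

The minimal polynomial of any real algebraic number $\alpha>1$ can be used in the same way. The optimal ratios are then exactly the positive conjugates of $\alpha$ and their reciprocals.

\subsection{A path with three extra arcs}

Let $G$ consist of the path $0\to1\to\dots\to6$ and the arcs $1\to3$, $0\to5$, and $0\to6$. We show that
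\begin{equation}
\boxed{\kdiag(G)=2,\qquad\kint(G)=3,}
\end{equation}
and that the two optimal values must be in the ratio $\varphi=(1+\sqrt5)/2$.

Consider a diagonalizing weighting with at most two values. Lemma~\ref{lem:unique} gives $d_1\ne d_2$ and shows that $d_2,\dots,d_6$ are distinct. Since $1$, $2$, and $4$ are followers, the values are $a=d_1=d_4$ and $b=d_2$. A mode started at $1$ equals $b/(b-a)$ at vertex $2$, and vanishes at $3$ by \eqref{eq:follower}. The equation at $3$ gives
\[
\frac ab-1=\frac{w_{23}}{w_{13}}\in\Bigl\{1,\frac ab,\frac ba\Bigr\},
\]
so $a/b\in\{2,\varphi\}$. The numbers $d_3,d_5,d_6$ must be $2b,a+b,2a$ in some order, and none equals $d_4=a$. This excludes $a/b=2$.

Conversely, take $a=w_{13}=\varphi$ and $b=w_{23}=1$, and arrange $d_5=2$ and $d_6=2\varphi$. The only repeated eigenvalue is $\varphi$. Its modes have $\xi_2=-\varphi\xi_1$ and $\xi_3=0$, with $\xi_1$ and $\xi_4$ free, so it is semisimple. Finally, the integer weights $2,3,4$ can give $(d_1,d_2,d_4,d_3,d_5,d_6)=(2,3,4,5,6,7)$, and the spectrum is then simple.

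\section{The algorithmic problem}

The digraphs of Theorem~\ref{thm:main} are too large for polynomial-time reductions. When the number $k$ of values may be chosen freely, a smaller acyclic device is available. A \emph{tail} at $r$ is a directed path of $k-1$ new vertices, the first a follower of $r$ and each later one a follower of its predecessor.

\begin{lemma}[Tails]\label{lem:tail}
Let a DAG have a diagonalizing weighting with values in $A$, where $|A|\le k$. If $r$ has a tail, then at most one $c\in A$ has a $c$-mode that is nonzero at $r$.
\end{lemma}

\begin{proof}
The $k-1$ weights of the tail are distinct by Lemma~\ref{lem:unique}. If $c$ is one of them, every $c$-mode vanishes at the predecessor of the corresponding follower. Applying \eqref{eq:follower} backwards along the tail shows that it vanishes at $r$.
\end{proof}

Recall that $\exists\R$ is the class of problems reducible in polynomial time to the real solvability of a system of integer polynomial equations.

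\begin{theorem}\label{thm:ER}
Given a DAG $G$ and an integer $k$, deciding whether $\kdiag(G)\le k$ is $\exists\R$-complete. Deciding whether $\kint(G)\le k$ is equivalent, under computable many-one reductions, to deciding whether an integer polynomial has a rational zero.
\end{theorem}

\begin{proof}
We may assume that $k$ is at most the number of arcs. For membership in $\exists\R$, quantify over $k$ positive values, the weights, and the real and imaginary parts of matrices $P,P',\Lambda$, with $\Lambda$ diagonal. Require each weight to equal one of the values, $PP'=I$, and $LP=P\Lambda$. For $\kint$, Proposition~\ref{prop:nec} reduces the question to one rational equation. Here inequations are expressed by introducing inverses, and positivity by sums of four squares.

For hardness, let $\mathbb F$ be $\R$ or $\Q$, and take a system of integer polynomial equations. Evaluate its polynomials by additions, subtractions, and multiplications. Write each unknown and each intermediate value as a difference of two positive unknowns, with $z_0$ in the role of $1$. In polynomial time this gives a homogeneous system of equations
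\begin{equation}
z_i+z_j=z_l,\qquad z_iz_j=z_lz_0,
\label{eq:system}
\end{equation}
which has a positive solution in $\mathbb F$ exactly when the original system has a solution in $\mathbb F$. We construct $G$ and $k$, independently of $\mathbb F$, so that this happens exactly when $G$ has a diagonalizing weighting with at most $k$ values from $\mathbb F$.

\emph{Points and triples.} Introduce \emph{points} named after the unit vectors $E_1,E_2,E_3$ and the vectors
\[
D=(1,1,0),\quad H_i=(z_i,0,1),\quad V_i=(0,z_i,1),\quad P_{ij}=(z_i,z_j,1),\quad R_i=(z_i,z_0,0).
\]
For all $i,j$, list the triples
\[
(P_{ij};H_i,E_2),\qquad(P_{ij};V_j,E_1),\qquad(P_{ii};D,E_3).
\]
For each sum in \eqref{eq:system}, list $(P_{lj};H_i,D)$. For each product, list $(P_{i0};R_i,E_3)$ and $(P_{lj};R_i,E_3)$. At a positive solution, every listed triple $(P;Q,Q')$ satisfies $P=\alpha Q+\beta Q'$ with positive $\alpha,\beta\in\mathbb F$.

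Conversely, suppose that the points are represented by nonnegative vectors over $\mathbb F$ with the displayed supports, and that $P\in\Span(Q,Q')$ for every triple. Rescale the first coordinate so that $D$ is proportional to $(1,1,0)$. Normalize the last nonzero entry of each vector to $1$, and write $H_i=(z_i,0,1)$ and $V_i=(0,z'_i,1)$. The first three kinds of triple give $P_{ij}=(z_i,z'_j,1)$ and $z_i=z'_i$. The others give \eqref{eq:system}.

\emph{The DAG.} Take a source $o$ with followers $x_1,x_2,x_3$. Each point $P$ is a vertex with an arc from $o$ and an arc from every $x_c$ with $c$ in its support. For each triple $T=(P;Q,Q')$, add a follower $y_T$ of $P$ and a vertex $r_T$ with arcs from $o,y_T,Q,Q'$. Let $k$ be the number of arcs so far. Attach a tail at $P_{00}$ and at every $r_T$.

\emph{From a weighting to a solution.} Modes started at $x_1,x_2,x_3$ are nonzero at $P_{00}$ by Lemma~\ref{lem:unique}. By Lemma~\ref{lem:tail}, these three followers have a common weight $a$. Let $X_v\in\C^3$ list the values of the three modes at $v$. For a point $P$, let $W_P$ list the weights of the arcs from $x_1,x_2,x_3$ to $P$, with zero for a missing arc. Then $(d_P-a)X_P=W_P\ne0$.

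For $T=(P;Q,Q')$, equation \eqref{eq:follower} shows that $d_{y_T}\ne a$ and that $X_{y_T}$ is a nonzero multiple of $X_P$. A mode started at $y_T$ is nonzero at $r_T$, so Lemma~\ref{lem:tail} gives $X_{r_T}=0$. The equation at $r_T$ now yields $W_P\in\Span(W_Q,W_{Q'})$. Hence \eqref{eq:system} has a positive solution in $\mathbb F$.

\emph{From a solution to a weighting.} Give $x_1,x_2,x_3$ weight $2$ and each $y_T$ weight $1$. Let $W_P$ be the vector $P$. Give the arcs from $y_T,Q,Q'$ to $r_T$ the weights $1,\alpha,\beta$. Choose an integer $M$ larger than the sum of all weights assigned so far. Weight the remaining arcs from $o$ so that $d_P=M$ for all points and $d_{r_T}=2M$ for all triples. No weight equals $M$ or $2M$. Enlarge the set of weights to a set $A\subset\mathbb F_{>0}\setminus\{M,2M\}$ of size $k$. Use the values of $A\setminus\{2\}$ on the tail at $P_{00}$, and those of $A\setminus\{1\}$ on each other tail.

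By (F1), every eigenvalue other than $2$ is semisimple. For the eigenvalue $2$, the unit vectors on $x_1,x_2,x_3$ extend with $X_P=P/(M-2)$, $X_{y_T}=-X_P$, and $X_{r_T}=0$. They extend along the tail at $P_{00}$ by substitution, and along the other tails by zero. Each tail vertex of weight $2$ supplies one more mode, supported on its own tail. The number of independent modes equals the algebraic multiplicity, so the weighting is diagonalizing.
\end{proof}

\begin{theorem}\label{thm:NP}
Deciding whether $\kdiag(G)\le2$ is NP-hard for DAGs whose longest path has four arcs.
\end{theorem}

\begin{proof}
We reduce from vertex cover \cite{Karp}. Let $\Gamma$ have $n\ge3$ vertices, and let $\beta\le n$ be the bound on the cover. After adding an isolated vertex if necessary, $j=(n+\beta)/2$ is an integer.

Take a source $o$, a follower $x$ of $o$, and $\max\{5,j\}$ followers $y_1,y_2,\dots$ of $x$. Give each vertex of $\Gamma$ arcs from $o$ and $x$. Add \emph{test vertices} with the following sets of in-neighbours:
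\[
\{x,y_1\},\quad\{x,y_1,y_2\},\quad\{u,v,y_1,\dots,y_5\}\ \text{ for each edge }uv,\quad V(\Gamma)\cup\{y_1,\dots,y_j\}.
\]
Give each test vertex one follower.

Suppose that two values suffice. Lemma~\ref{lem:unique} shows, after scaling, that all $y_i$ have weight $1$, while $x$ and the followers of the tests have weight $a\ne1$. A mode $\xi$ started at $x$ therefore vanishes at every test, and $\xi_{y_i}=-1/(a-1)$. The first test gives $w(a-1)=w'$ and the second gives $w(a-1)=w'+w''$, in each case for some weights in $\{1,a\}$. Hence
\[
a\in\{2,\varphi\}\cap\{2,3,1+\sqrt2\}=\{2\},
\]
and $\xi_{y_i}=-1$. For $v\in V(\Gamma)$, the equation $(w_{xv}+w_{ov}-2)\xi_v=w_{xv}$ gives $\xi_v\in\{1,2\}$. Put $C=\{v\in V(\Gamma):\xi_v=2\}$. The test for $uv$ gives $2\xi_u+2\xi_v\ge5$, so $C$ is a vertex cover. The last test gives $n+|C|\le2j$, so $|C|\le\beta$.

Conversely, take a cover $C$ of size exactly $\beta$, and give the followers the weights above with $a=2$. Put $w_{xv}=2$, with $w_{ov}=1$ for $v\in C$ and $w_{ov}=2$ otherwise. Use the weights $(2,2)$ and $(2,1,1)$ at the first two tests. At the test for $uv$, use weight $2$ from $u$ and $v$, and five weights in $\{1,2\}$ with sum $2\xi_u+2\xi_v\in\{6,8\}$. At the last test, use $1$ from $V(\Gamma)$ and $2$ from the $y_i$.

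The $2$-mode with $\xi_x=1$ then vanishes at all tests. Together with the indicators of their followers, it shows that $2$ is semisimple. The vertices of $\Gamma$ have weighted indegree $3$ or $4$, and the tests reachable from them have weighted indegree at least $5$. So (F1) covers all other eigenvalues.
\end{proof}

A preprint of OpenAI states that no algorithm decides whether an integer polynomial has a rational zero \cite{OAI}; see also Bhargava and Burungale \cite{BB}. A preprint of Sun obtains the same conclusion for polynomials in $27$ variables \cite{Sun}. The next corollary is the only result here that depends on these recent works.

\begin{corollary}\label{cor:undec}
Granting the theorem of \cite{OAI}, the parameter $\kint$ is not computable on DAGs. Granting that of \cite{Sun}, for each $K\ge28$ no algorithm distinguishes $\kint(G)\le28$ from $\kint(G)>K$ among strongly connected digraphs with $\kdiag(G)=2$.
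\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:ER}. Given $P\in\Z[x_1,\dots,x_{27}]$, let $Z$ consist of the nonconstant $t\in\R_{>0}^K$ for which
\[
t_i^2=2t_j^2\qquad\text{or}\qquad P(\epsilon_1t_{i_1}/t_{i_0},\dots,\epsilon_{27}t_{i_{27}}/t_{i_0})=0
\]
holds for some indices and some $\epsilon_l\in\{0,1,-1\}$. This set is admissible. Theorem~\ref{thm:main} computes a strongly connected $G$ with $\D_K(G)=Z$, and $\kdiag(G)=2$. If $P$ has a rational zero, then $Z$ has a rational point with at most $28$ distinct coordinates. Otherwise $Z$ has no rational point.
\end{proof}

\section{Gain selection in master-stability analysis}

For a designer who wants independent perturbation modes, $\D_K(G)$ lists the usable sets of $K$ coupling gains. Corollary~\ref{cor:gap} shows that their number alone can be a misleading measure of difficulty. Two gains decouple the modes of that network only at one exact ratio. Gains that are integer multiples of a common step cannot attain this ratio, and then more than $K$ of them are required.

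These statements concern exact diagonalizability. They do not locate the eigenvalues relative to a stability region, and a network that fails the condition can still be analysed by the Jordan-form method of \cite{NM}.

\section{What is established and what is left open}

We have proved the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The sets $\D_K(G)$ are exactly the admissible sets, and strongly connected digraphs realize all of them.
\item The parameter $\kint$ is unbounded on strongly connected digraphs with $\kdiag=2$.
\item On DAGs, deciding $\kdiag\le k$ is $\exists\R$-complete with $k$ in the input, and NP-hard for $k=2$.
\item On DAGs, deciding $\kint\le k$ with $k$ in the input is equivalent to Hilbert's tenth problem over $\Q$.
\end{enumerate}

Remark~\ref{rem:cycles} shows that DAGs realize fewer sets of palettes, and we have not characterized these. We have also made no attempt to keep the universal digraphs small. This leaves a quantitative question:
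\begin{equation}
\boxed{\text{How large can }\kint(G)\text{ be for an $n$-vertex digraph with }\kdiag(G)=2\,?}
\end{equation}

\section{Conclusion}

A digraph with a rooted spanning tree is diagonalized by almost every weighting. Once the number of distinct weights is limited, repeated eigenvalues may be unavoidable, and their semisimplicity imposes polynomial conditions on the weights. We have shown that every admissible system of such conditions arises in this way. As a result, an optimal palette may have to be irrational, and deciding whether a palette of a given size exists is as hard as solving polynomial equations over the reals or, for integer weights, over the rationals.

\end{document}
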